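# Distributed Over-the-air Computing with Few Antennas: One-Step Design and High-SNR Latency Limits for Generic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed *over-the-air computing* (AirComp), $K$ full-duplex devices transmit at once, and each must learn the sum of their local states. Zero-forcing beamforming does this in one channel use per coordinate, but needs $K-1$ transmit antennas per device. We determine what is possible with fewer. Suppose that each device has $M$ transmit and $N$ receive antennas, the channel is static and globally known, the states are independent and Gaussian, and the mean-squared error must be $O(1/\mathrm{SNR})$. If one of $M,N$ divides the other, or if $K\ge (M+N)^2/(MN)$, then for almost every channel the minimum number of channel uses per coordinate is
$$\max\left\{\frac1M,\ \frac1N,\ \Big(1-\frac1K\Big)\Big(\frac1M+\frac1N\Big)\right\}.$$
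For any $(M,N)$, this formula is proved for all but at most two values of $K$, and for those it is correct within a factor $1+O(K^{-2})$. The lower bound allows nonlinear coding, relaying and unlimited interaction. A linear two-phase protocol attains the formula. It is also approached by a nonlinear *one-step* design, in which no transmission depends on a received signal. The codewords of this design are polynomials in the channel gains, and differentiating them reproduces the effect of relaying.

## I. Introduction

Algorithms for distributed optimization alternate between local computation and the aggregation of *local state information* (LSI) across devices [2]. When the states are high dimensional, aggregation can dominate the running time. AirComp shortens it by letting a multi-access channel add the transmitted signals [3]. In a network without a server, however, every device needs the sum, and each sees a different channel. Serving the $K$ devices in turn multiplies the latency by $K$.

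Lin, Gong and Huang [1] removed this factor with *distributed AirComp*. All devices multicast simultaneously and receive in full duplex, so that aggregation takes one step and one channel use per coordinate. Their design assumes at least $K-1$ transmit antennas per device. Two questions follow. What is the minimum latency with a given number of antennas? And is one step still enough when antennas are scarce, or must devices relay for one another?

Earlier work treats related networks. Chen and Malitsky [4] serve several receivers by linear precoding across slots. Suh, Goela and Gastpar [5] study sum multicast in linear deterministic networks, with an interactive extension in [6]. The closest Gaussian result is due to Dong, Sun and Jafar [7], who find the AirComp degrees of freedom for two transmitters and two separate receivers. On wired networks the task is called all-reduce. Its standard bandwidth cost is $2(K-1)/K$ [8], and information-theoretic bounds appear in [9], [10]. For the delivery of separate messages, the effects of relaying, feedback and full duplex were studied in [11].

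These results do not determine the latency of distributed AirComp. Here every device is a source, a destination and a possible relay. Its own state is side information, and whatever it overhears can influence its later transmissions. A lower bound must account for all of this, and a matching one-step design must do without the relaying. The contributions are as follows. They assume a static, globally known channel and concern the high-SNR latency defined in Section II.

- *Two-phase zero-forcing design.* For almost every channel, a linear protocol attains the latency
$$\Lambda=\max\left\{\frac1M,\ \frac1N,\ \Big(1-\frac1K\Big)\Big(\frac1M+\frac1N\Big)\right\}.\tag{1}$$
It adapts the reduce-scatter and all-gather pattern of [8] to interfering links.

- *One-step design.* For almost every channel, latency arbitrarily close to $\Lambda$ is achievable without relaying. As in real interference alignment [12], [13], a receiver decodes a polynomial in the channel gains. The new step is to differentiate that polynomial. The design is asymptotic and needs very large SNR and state dimension.

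- *Latency limit for all protocols.* For independent Gaussian states and almost every channel, no protocol beats $\Lambda$ if one of $M,N$ divides the other or $K\ge(M+N)^2/(MN)$. This settles the model of [1], where $N=1$, for all $K$ and $M$. The proof combines the Brascamp–Lieb inequality with the fact that interaction preserves the conditional independence of the states, a principle familiar from dependence-balance bounds [17]. As in [5], [7], it exploits the duplication of the sum across receivers.

Section II gives the model. Sections III and IV present the two designs, and Section V the latency limit. Section VI discusses distributed optimization, and Section VII concludes. The longer proofs are in the Appendix.

## II. Overview of Distributed AirComp

### A. System Model

There are $K\ge2$ devices, each with $M$ transmit and $N$ receive antennas. As in [1], self-interference is cancelled perfectly. In slot $t$, device $\ell$ receives
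$$y_\ell(t)=\sum_{k\ne\ell}H_{\ell k}x_k(t)+w_\ell(t),\tag{2}$$
where $H_{\ell k}\in\mathbb C^{N\times M}$ and the noise vectors are independent $\mathcal{CN}(0,I_N)$. We write this as $y(t)=Hx(t)+w(t)$, where $H$ has zero diagonal blocks.

The matrix $H$ is fixed during the aggregation and known to all devices. "Almost every $H$" refers to Lebesgue measure on its $\nu=K(K-1)MN$ free entries. Such statements hold with probability one under independent Rayleigh or Rician fading. Throughout,
$$\rho=\max\{M,N\}/\min\{M,N\}.$$
The third term of (1) attains the maximum exactly when $\rho\le K-1$.

### B. Protocols and Performance Metric

Device $k$ holds $s_k\sim\mathcal{CN}(0,I_D)$, independently of the others. Every device wants $s=\sum_k s_k$. Since a device knows its own state, this is equivalent to wanting the average over its peers.

A *protocol* uses $T$ slots. The input $x_k(t)$ is any measurable function of $s_k$, the earlier outputs $y_k(1),\dots,y_k(t-1)$, and shared randomness $\omega$ independent of the states and noise. The power constraint is $\sum_t\mathsf E\|x_k(t)\|^2\le TP$. At the end, device $\ell$ forms an estimate $\hat s_\ell$ from $s_\ell$, its outputs and $\omega$. The error is
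$$\mathrm{MSE}=\max_\ell \frac1D\,\mathsf E\|\hat s_\ell-s\|^2 .$$
A protocol is *one-step* if its inputs do not depend on received signals.

A pair $(D,T)$ is *feasible* if it admits protocols, indexed by $P$, with $\mathrm{MSE}=O(1/P)$ as $P\to\infty$. This is the accuracy of zero-forcing in [1]. The *latency* $L(H)$ is the infimum of $T/D$ over feasible pairs. Its reciprocal is the degrees-of-freedom metric of [7]. The same infimum over one-step protocols is denoted by $L_1(H)$, so that $L(H)\le L_1(H)$.

## III. Two-Phase Zero-Forcing Design

If $\rho>K-1$, switch off antennas until $\rho=K-1$. This does not change $\Lambda$, so we may assume $\rho\le K-1$. Set
$$d=MN,\quad D_0=Kd,\quad T_1=(K-1)N,\quad T_2=(K-1)M,\quad T_0=T_1+T_2 .$$
Then $T_0/D_0=\Lambda$.

**Lemma 1.** There are integer matrices $U_\ell$ of size $d\times NT_1$ and $V_k$ of size $MT_2\times d$ with the following property. Let $A_k$ stack the matrices $U_\ell(I_{T_1}\otimes H_{\ell k})$, $\ell\ne k$, vertically. Let $B_\ell$ place the matrices $(I_{T_2}\otimes H_{\ell k})V_k$, $k\neq\ell$, side by side. Then all $A_k$ and $B_\ell$ are square, and their determinants are nonzero polynomials in the entries of $H$.

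*Proof.* See Appendix A.

Split $s_k\in\mathbb C^{D_0}$ into shares $s_{k,1},\dots,s_{k,K}\in\mathbb C^d$. Apart from power scaling and noise, the protocol runs as follows.

1. For $T_1$ slots, device $k$ sends $a_k=A_k^{-1}(s_{k,\ell})_{\ell\ne k}$. Device $\ell$ receives a vector $b_\ell$ with $U_\ell b_\ell=\sum_{k\ne\ell}s_{k,\ell}$. It forms $\sigma_\ell=s_{\ell,\ell}+U_\ell b_\ell$, which is the $\ell$th share of $s$.
2. For $T_2$ slots, device $k$ sends $V_k\sigma_k$. Device $\ell$ receives $B_\ell(\sigma_k)_{k\ne\ell}$ and inverts $B_\ell$.

**Proposition 1.** For almost every $H$ and all $P\ge1$, this protocol uses $\Lambda$ slots per coordinate. Its output is $s$ plus zero-mean Gaussian noise that is independent of the states and has covariance $O(1/P)$.

*Proof.* See Appendix A.

The second phase relays what was received in the first. Within linear designs this relaying is important.

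**Remark 1.** Let $M=N=1$. Consider a deterministic complex-linear one-step design with $T\times D$ precoders $E_k$ and $D\times T$ combiners $C_\ell$. Vanishing error forces $C_\ell E_k\to H_{\ell k}^{-1}I_D$ for $k\neq\ell$. Let $\ell$ and $k$ range over disjoint sets of $\lfloor K/2\rfloor$ devices. The block matrix $[C_\ell E_k]$ has rank at most $T$, and its limit is invertible for almost every $H$. Hence $T/D\ge\lfloor K/2\rfloor$, whereas $\Lambda<2$.

## IV. One-Step Design by Differentiation

### A. Simulating a Relay

Regard the free entries of $H$ as variables $h_1,\dots,h_\nu$, and let $\mathcal R=\mathbb Z[i][h_1,\dots,h_\nu]$. In a *formal slot*, device $k$ sends $x_k\in\mathcal R^M$, and every device learns its block of $Hx$ as a vector of polynomials.

For example, let $M=N=1$ and $\partial=\sum_e\partial/\partial h_e$. Device $k$ sends a polynomial $m_k$ in the first slot and $-\partial m_k$ in the second. By the product rule,
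$$y_\ell(2)+\partial y_\ell(1)=\sum_{k\ne\ell}m_k .$$
The cancellation resembles ergodic alignment [19], but the channel does not change between the slots. The general form of this identity is as follows.

**Lemma 2.** Suppose that $a(1),\dots,a(J)\in\mathcal R^{KM}$ have been sent in formal slots. Let $G_1,\dots,G_J$ be any known $KN\times KM$ matrices over $\mathcal R$, and let device $k$ hold block $c_k$ of a vector $c\in\mathcal R^{KM}$. Then one more formal slot lets every device compute its block of
$$Hc+\sum_jG_j\,a(j).$$
The input of device $k$ in this slot depends only on $c_k$ and $a_k(1),\dots,a_k(J)$.

*Proof.* Write $G_j=G_j^\circ+\Delta_j$, where $\Delta_j$ is block diagonal and $G_j^\circ$ has zero diagonal blocks. Let $g_{j,e}$ be the entry of $G_j^\circ$ in the position of $h_e$, and put $\partial_j=\sum_e g_{j,e}\,\partial/\partial h_e$. Then $\partial_jH=G_j^\circ$. The devices send
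$$x=c-\sum_j\partial_ja(j).$$
For the earlier outputs $b(j)=Ha(j)$, the product rule gives $\partial_jb(j)=G_j^\circ a(j)+H\partial_ja(j)$. Therefore
$$Hx+\sum_j\big(\partial_jb(j)+\Delta_ja(j)\big)=Hc+\sum_jG_ja(j).\tag{3}$$
Each device knows its own block of every term on the left. ∎

If devices forward their earlier outputs through block-diagonal matrices $\Phi_j$, the received signal is $Hc+\sum_jH\Phi_jHa(j)$. Lemma 2 with $G_j=H\Phi_jH$ delivers the same signal without forwarding and without an extra slot.

### B. Realization over the Noisy Channel

A device sends a polynomial by transmitting a multiple of its value at the actual channel. The following separation property makes the received polynomial decodable. Let $n_r=\binom{r+\nu}{\nu}$ be the number of monomials of degree at most $r$. Let $\|f\|$ be the largest absolute value of the real and imaginary parts of the coefficients of $f$.

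**Lemma 3.** For almost every $H$ and every $r$, there is $c>0$ such that $|f(H)|\ge c\,\|f\|^{-n_r}$ for all nonzero $f\in\mathcal R$ of degree at most $r$.

*Proof.* This follows from a theorem of Kleinbock [14]. See Appendix B.

**Theorem 1 (One-Step Aggregation).** For all $K,M,N$ and almost every $H$, we have $L_1(H)\le\Lambda$.

*Proof.* See Appendix C.

## V. Latency Limit for All Protocols

Define the *local view* of device $\ell$ by
$$\Pi_\ell:\mathbb C^{KM}\to\mathbb C^{M+N},\qquad \Pi_\ell x=\big(x_\ell,\ (Hx)_\ell\big).$$
Call $H$ *balanced* if
$$\sum_{\ell=1}^K\dim\Pi_\ell\,\mathcal U\ \ge\ \frac{M+N}{M}\dim\mathcal U\qquad\text{for every complex subspace }\mathcal U\subseteq\mathbb C^{KM}.\tag{4}$$
Taking $\mathcal U=\mathbb C^{KM}$ shows that every $\Pi_\ell$ is then surjective and that (4) is an equality for the whole space.

**Lemma 4.** Suppose that $\rho\le K-1$, and that $\rho$ is an integer or $(M+N)^2\le KMN$. Then almost every $H$ is balanced.

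*Proof.* See Appendix D.

**Theorem 2 (Converse).** For every $H$ there is a constant $C$, independent of $D,T,P$, such that every protocol with $\mathrm{MSE}\le\varepsilon\le1$ satisfies
$$D\log\frac1\varepsilon\le\min\{M,N\}\,T\log(1+P)+C(T+D).\tag{5}$$
If $\rho\le K-1$ and $H$ is balanced, then also
$$D\log\frac1\varepsilon\le\frac{T}{\Lambda}\log(1+P)+C(T+D).\tag{6}$$

*Proof.* See Appendix E.

Inequality (5) is the cut-set bound, and (6) improves on it by a factor that can approach two. Both hold at finite SNR. Under the hypotheses of (6), every protocol with $T/D=\Lambda$ has error $\Omega(1/P)$ for $P\ge1$. The two-phase design is therefore optimal in error as well, up to a factor depending on $H$.

The main result follows.

**Theorem 3 (Minimum Latency).** Suppose that $\rho$ is an integer, or $K\ge (M+N)^2/(MN)$, or $K\le\rho+1$. Then for almost every $H$,
$$L(H)=L_1(H)=\Lambda .$$
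In the remaining cases, for almost every $H$,
$$\Big(1+\frac1{\rho(\rho+1)}\Big)^{-1}\Lambda\le L(H)\le L_1(H)\le\Lambda .\tag{7}$$

*Proof.* The upper bounds are Theorem 1. For the lower bounds, take $\varepsilon=O(1/P)$ in Theorem 2, divide by $\log P$ and let $P\to\infty$. If $K\le\rho+1$, use (5). Otherwise, under either of the first two hypotheses, use (6) and Lemma 4.

In the remaining cases, enlarge the larger array until the antenna ratio is $\lceil\rho\rceil\le K-1$. By Lemma 4 and Fubini's theorem, almost every $H$ has a balanced extension. A protocol for $H$ runs on that extension by ignoring the added antennas. Thus
$$L(H)\ge\Lambda\,\frac{1+1/\lceil\rho\rceil}{1+1/\rho},$$
which implies (7). ∎

Since $(M+N)^2/(MN)=\rho+2+1/\rho$, the remaining cases satisfy $\rho+1<K<\rho+2+1/\rho$. For given $(M,N)$ this leaves at most two values of $K$. They have $\rho>K-3$, so the two ends of (7) differ by a factor $1+O(K^{-2})$.

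## VI. Application to Distributed Optimization

### A. Latency per Round

In the system of [1], $N=1$ and $M=N_t$. The ratio $\rho$ is an integer, so for almost every channel
$$L=L_1=\Big(1-\frac1K\Big)\Big(1+\frac1{N_t}\Big),\qquad 1\le N_t\le K-1 .\tag{8}$$
The assumption $N_t\ge K-1$ of [1] is therefore necessary for latency one, even with nonlinear coding and interaction. However, all antennas after the first save less than a factor of two in total. For $K=50$, formula (8) gives the following values. Serving the devices in turn costs 50 slots per coordinate.

| $N_t$ | 1 | 2 | 4 | 8 | 49 |
|---|---|---|---|---|---|
| Minimum slots per coordinate | 1.96 | 1.47 | 1.225 | 1.1025 | 1 |

The analysis of dual averaging in [1] favours zero-forcing because its aggregation error is zero-mean noise. By Proposition 1, the two-phase design has the same property for every $N_t\ge1$.

### B. General Mixing Weights

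Some algorithms require a different weighted sum at each device. Lemma 2 also applies to them.

**Proposition 2.** Let $W\in\mathbb Q^{K\times K}$. For almost every $H$, there are one-step protocols in which each device $\ell$ estimates $\sum_kW_{\ell k}s_k$ with error $O(1/P)$ and $T/D$ is arbitrarily close to $1/M+1/N$.

*Proof.* See Appendix C.

## VII. Concluding Remarks

We have determined the high-SNR latency of distributed AirComp on generic static channels, apart from at most two values of $K$ for each antenna pair. There are no exceptions when one antenna number divides the other. Wherever the latency is determined, one-step protocols match the best interactive ones.

The exact value in the cases (7) remains open. The one-step design also relies on exact channel knowledge and on very large SNR and dimension, whereas the two-phase design needs only linear processing of $KMN$ coordinates. It would be useful to know how much interaction helps at moderate SNR or with imperfect channel knowledge.

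## Appendix

### A. Proof of Lemma 1 and Proposition 1

Both $A_k$ and $B_\ell$ have size $(K-1)d\times(K-1)d$. Fix $k$. The peers of device $k$ have $T_1=(K-1)N\ge M$ receive antennas in total. Label them modulo $T_1$, and in slot $t$ select antennas $t+1,\dots,t+M$. Each antenna is selected $M$ times, so each peer has $d$ selected observations. Let $U_\ell$ pick out these observations.

Up to a row permutation, $A_k$ is then block diagonal, and each block is an $M\times M$ matrix of distinct channel variables. Hence $\det A_k$ is a nonzero polynomial in the entries of $H$ and $U_1,\dots,U_K$ jointly. So is $\prod_k\det A_k$. Some integer choice of $U_1,\dots,U_K$ therefore leaves this product a nonzero polynomial in $H$. The transposed argument, using $T_2=(K-1)M\ge N$, gives the $V_k$. This proves Lemma 1.

For almost every $H$, all these determinants are nonzero. Scale the inputs of the first phase by $c_1\sqrt P$ and those of the second by $c_2\sqrt P$, and undo the scaling at the receivers. For $P\ge1$, the noisy versions of the $\sigma_k$ have bounded second moments. Sufficiently small constants $c_1,c_2$ thus meet the power constraint. The final error is a linear function of the noise with coefficients $O(P^{-1/2})$. This proves Proposition 1. ∎

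### B. Proof of Lemma 3

We use the following part of [14, Theorem 1.1]. Let $f_1,\dots,f_m$ be holomorphic on $\mathbb C^\nu$, with $1,f_1,\dots,f_m$ linearly independent over $\mathbb R$. Then at almost every point, and for every $v>(m-1)/2$, only finitely many $(p,q)\in\mathbb Z\times(\mathbb Z^m\setminus\{0\})$ satisfy
$$\Big|p+\sum_jq_jf_j\Big|\le\|q\|_\infty^{-v}.$$

Apply this to the $m=2n_r$ functions $h_1\mu$ and $ih_1\mu$, where $\mu$ ranges over the monomials of degree at most $r$. Take $p=0$ and $v=n_r$. For almost every $H$, all but finitely many $f$ then satisfy $|h_1f(H)|>\|f\|^{-n_r}$. Almost every $H$ is also a zero of no nonzero element of $\mathcal R$. The finitely many exceptions and the factor $h_1$ can therefore be absorbed into $c$. Finally, intersect the sets of full measure over all $r$. ∎

### C. Proof of Theorem 1 and Proposition 2

*1) The formal scheme.* Use the notation of Section III, and let $\delta=\prod_k\det A_k\in\mathcal R$. Give device $k$ a message $m_k\in\mathcal R^{D_0}$, and run the two-phase protocol formally on the states $\delta m_k$. Since $\delta A_k^{-1}$ has entries in $\mathcal R$, so do all the inputs.

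Each input of the second phase has the form $c+\sum_j\Phi_jb(j)$. Here $c_k$ depends only on $m_k$, the $b(j)$ are the outputs of the first phase, and the $\Phi_j$ are block-diagonal integer matrices. Replace each such slot by the slot of Lemma 2 with $G_j=H\Phi_jH$. Every input now depends only on the sender's message. Since $B_\ell$ is injective over $\mathcal R$, each device recovers $\delta\sum_km_k$, and hence $\sum_km_k$, after $T_0$ formal slots.

Restrict the message entries to have degree at most $r$ and norm at most $Q$. The scheme uses only fixed polynomial multipliers and fixed differential operators. All transmitted and received polynomials therefore have degree at most $r+r_0$, where $r_0$ does not depend on $r$. Their norms are at most $C_1Q$, where $C_1$ does not depend on $Q$.

*2) Physical slots.* Fix $r$ and a channel $H$ satisfying Lemma 3. Constants below may depend on both. Put
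$$n=n_{r+r_0},\qquad Q=\big\lfloor P^{1/(2n+4)}\big\rfloor,\qquad \gamma=c_3\sqrt P/Q .$$
To send a polynomial $f$ from an antenna, transmit $\gamma f(H)$. For small enough $c_3$, the power constraint holds.

Each receive antenna observes $\gamma g(H)$ plus noise, where $g$ is the corresponding formal output. It decodes to the nearest candidate of degree at most $r+r_0$ and norm at most $C_1Q$. By Lemma 3, distinct candidates are separated by at least
$$\gamma c\,(2C_1Q)^{-n}\ \ge\ c_4\sqrt P\,Q^{-n-1}\ \ge\ c_4P^{1/(2n+4)} .$$
Each decoding therefore fails with probability at most $\exp(-c_5P^{1/(n+2)})$.

*3) Analog states.* Take $D=D_0n_r$. Clip each real and imaginary component of $s_k$ to $[-\log P,\log P]$, multiply by $\sqrt P$ and round to an integer. For large $P$, this integer has absolute value below $Q^{n+3}$. Write it in base $Q$ with $n+3$ signed digits of absolute value below $Q$.

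For each digit position, use the resulting $D$ Gaussian integers as the coefficients of $m_k$, and run the scheme once. If no decoding fails, each device learns the sums of the digits. From these it obtains the exact sum of the rounded states. It divides by $\sqrt P$ and clips each real and imaginary component to $[-2K\log P,2K\log P]$.

Rounding contributes $O(1/P)$ to the MSE. Clipping the Gaussian states contributes $o(1/P)$. Decoding failures also contribute $o(1/P)$, by the failure bound, the final clipping and the Cauchy–Schwarz inequality. Thus $(D,T)$ is feasible with $T=(n+3)T_0$, and
$$\frac TD=\frac{n_{r+r_0}+3}{n_r}\cdot\frac{T_0}{D_0}\longrightarrow\Lambda\qquad(r\to\infty).$$
This proves Theorem 1.

*4) General weights.* After scaling, assume that $W$ has integer entries. Arrange $m_k$ as an $M\times N$ array, and send its columns as $a_k(1),\dots,a_k(N)$. For each $u\in\{1,\dots,M\}$, apply Lemma 2 with $c=0$ and with the $(\ell,k)$ block of $G_j$ equal to $W_{\ell k}e_je_u^{\mathsf T}$, where $e_j,e_u$ are standard basis vectors. Device $\ell$ obtains row $u$ of $\sum_kW_{\ell k}m_k$.

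This formal scheme uses $M+N$ slots for $MN$ message entries. Steps 2 and 3 apply with the final clipping interval enlarged by a constant factor. This proves Proposition 2. ∎

### D. Proof of Lemma 4

For fixed $u,r_1,\dots,r_K$, consider the pairs $(H,\mathcal U)$ with $\dim\mathcal U=u$ and $\dim\Pi_\ell\mathcal U\le r_\ell$ for all $\ell$. They form a Zariski-closed set. Its projection to $H$ is closed because the Grassmannian is projective. The unbalanced channels are a finite union of such projections. It therefore suffices to find one balanced channel.

*1) Integer $\rho$.* Suppose that the coordinates of $x$ are divided into ordered groups, and that each row of each $\Pi_\ell$ involves only one group. Given $\mathcal U$, take its vectors that vanish on the groups before group $j$, and let $\mathcal U_j$ be their projection to group $j$. Then
$$\dim\mathcal U=\sum_j\dim\mathcal U_j,\qquad \dim\Pi_\ell\mathcal U\ge\sum_j\dim\Pi_\ell\mathcal U_j .$$
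So it is enough to check (4) within each group. Device indices below are taken modulo $K$.

If $N=\rho M$, let device $\ell$ receive $x_{\ell+1},\dots,x_{\ell+\rho}$ on separate antennas. Take single coordinates as groups. Each is seen by $\rho+1=(M+N)/M$ distinct devices, which gives (4).

If $M=\rho N$, split $x_k$ into $x_k^{(1)},\dots,x_k^{(\rho)}\in\mathbb C^N$, and let device $\ell$ receive $\sum_jx_{\ell-j}^{(j)}$. A group consists of the $\rho$ coordinates feeding one receive antenna. It is seen by $\rho+1$ distinct devices, through the $\rho$ coordinates and their sum. Any $\rho$ of these forms are independent. On a subspace of dimension $u\ge1$, at most $\rho-u$ of them can therefore vanish. At least $u+1\ge u(\rho+1)/\rho$ are nonzero, which gives (4).

*2) The case $(M+N)^2\le KMN$.* We use a dimension count of the kind developed by Schofield [18] for quiver representations. Put $n=KM$ and $c=n-M-N$. The hypothesis is equivalent to
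$$Kc(n-c)\ge n^2 .\tag{9}$$
For a tuple $F=(F_1,\dots,F_K)$ of $c$-dimensional subspaces of $\mathbb C^n$, define
$$\theta(\mathcal U)=\sum_\ell\dim(\mathcal U\cap F_\ell)-\frac{Kc}{n}\dim\mathcal U .$$
When $F_\ell=\ker\Pi_\ell$, condition (4) says that $\theta\le0$. Call $F$ *bad* if $\max\theta>0$. As above, the bad tuples form a Zariski-closed set.

Suppose that every tuple is bad. Since
$$\theta(\mathcal U+\mathcal U')+\theta(\mathcal U\cap\mathcal U')\ge\theta(\mathcal U)+\theta(\mathcal U'),$$
the function $\theta$ has a unique largest maximizer $\mathcal U$. Put $u=\dim\mathcal U$ and $e_\ell=\dim(\mathcal U\cap F_\ell)$. These numbers are determined by which of finitely many closed conditions $F$ satisfies, namely the existence of a subspace with given dimension and given lower bounds on its intersections. The space of tuples is irreducible, so the numbers are constant on a dense Zariski-open set. Permuting the $F_\ell$ shows that there $e_1=\dots=e_K=e$.

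Since $\theta(\mathcal U)>0$, we have $0<u<n$ and $e>uc/n$. Consequently $c-e<(n-u)c/n$.

For fixed $\mathcal U$, the $c$-dimensional subspaces meeting it in dimension $e$ form a variety of dimension $e(u-e)+(c-e)(n-c)$. Its codimension in the Grassmannian is $e(n-u-c+e)$. The choices of $\mathcal U$ have dimension $u(n-u)$. Covering a dense set of tuples therefore requires
$$u(n-u)\ \ge\ Ke\,(n-u-c+e)\ >\ u(n-u)\,\frac{Kc(n-c)}{n^2}.$$
This contradicts (9). Hence the bad tuples have empty interior.

It remains to obtain a channel from a tuple. Consider the tuples whose annihilators $F_\ell^\perp$ contain $M$ forms each that together make a basis of the dual space. This set is nonempty and open, so it contains a tuple that is not bad. Use the chosen forms as coordinates $x_1,\dots,x_K$. Then $F_\ell^\perp$ is spanned by the coordinates of $x_\ell$ and $N$ further forms, which can be chosen not to involve $x_\ell$. These further forms define a channel with $\ker\Pi_\ell=F_\ell$, and it is balanced. ∎

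### E. Proof of Theorem 2

Write $R=D\log(1/\varepsilon)$ and $\lambda=\log(1+P)$. Implied constants depend only on $H,K,M,N$.

*1) Moving the noise to the transmitters.* Choose $\beta>0$ with $\beta HH^*\preceq I$. Realize the noise as $w(t)=H\xi(t)+w'(t)$, where
$$\xi(t)\sim\mathcal{CN}(0,\beta I),\qquad w'(t)\sim\mathcal{CN}(0,I-\beta HH^*)$$
are independent. Put $z(t)=x(t)+\xi(t)$, so that $y(t)=Hz(t)+w'(t)$. Define
$$Z=(z(t))_{t\le T},\qquad Z_\ell=(\Pi_\ell z(t))_{t\le T},\qquad \Omega=(\omega,w'(1),\dots,w'(T)).$$
The variable $\Omega$ is independent of the states and of $\xi$. Until the last paragraph of the proof, all laws, estimates and information quantities are conditioned on $\Omega$, which we omit from the notation. The outputs of device $\ell$ are then functions of $Z_\ell$.

Let $\varphi$ be the density of $s_k$ and $\varphi_\beta$ that of $\xi_k(t)$. The joint density of $(s_1,\dots,s_K,Z)$ is
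$$\prod_{k=1}^K\Big[\varphi(s_k)\prod_{t=1}^T\varphi_\beta\big(z_k(t)-x_k(t)\big)\Big].$$
The $k$th factor depends only on $(s_k,Z_k)$. This has two consequences:

- (a) Given $Z$, the states are independent.
- (b) Given $Z_\ell$, the state $s_\ell$ is independent of $\big(Z,(s_k)_{k\ne\ell}\big)$.

By (b), we may define $I_k=I(s_k;Z)=I(s_k;Z_k)$. The chain rule gives $h(Z\mid s_1,\dots,s_K)=KMT\log(\pi e\beta)$. Together with (a) and the independence of the states, this yields
$$h(Z)=KMT\log(\pi e\beta)+\sum_kI_k .\tag{10}$$
The power constraint makes these quantities finite.

*2) What the signals must reveal.* Let $\operatorname{mmse}$ denote the minimum total mean-squared error. The estimate $\hat s_\ell$ is a function of $(s_\ell,Z_\ell)$. Using (b) and then (a),
$$\varepsilon D\ge\operatorname{mmse}(s-s_\ell\mid s_\ell,Z_\ell)=\operatorname{mmse}(s-s_\ell\mid Z_\ell)\ge\sum_{k\ne\ell}\operatorname{mmse}(s_k\mid Z).$$
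Since $K\ge2$, it follows that $\operatorname{mmse}(s_k\mid Z)\le\varepsilon D$ for every $k$. By (b) again,
$$\operatorname{mmse}(s\mid Z_\ell)=\operatorname{mmse}(s_\ell\mid Z)+\operatorname{mmse}(s-s_\ell\mid Z_\ell)\le2\varepsilon D .$$
The Gaussian maximum-entropy bound now gives
$$I_k\ge R,\qquad I(s;Z_\ell)\ge D\log\frac K{2\varepsilon}\ge R .\tag{11}$$

On the other hand, (a) gives $h(s\mid Z)\ge h(s_k\mid Z)$. Hence $I(s;Z)\le I_k+D\log K$ for every $k$. Let $\bar I=K^{-1}\sum_kI_k$. Averaging over $k$ and using (10), we obtain
$$h(Z\mid s)\ge(K-1)\bar I-O(T+D).\tag{12}$$

*3) The entropy of a local view.* In this step and the next, assume that $\rho\le K-1$ and that $H$ is balanced. Each $\Pi_\ell$ is surjective, so the entropies below are finite.

Given $s_\ell$ and the earlier entries of $Z_\ell$, the input $x_\ell(t)$ is known. The conditional entropy of $z_\ell(t)$ is then $M\log(\pi e\beta)$. The other part of the view, $(Hz(t))_\ell$, has $N$ coordinates and average power $O(1+P)$. The chain rule and the concavity of the logarithm give $h(Z_\ell\mid s_\ell)\le NT\lambda+O(T)$. With (11),
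$$h(Z_\ell\mid s)=I_\ell+h(Z_\ell\mid s_\ell)-I(s;Z_\ell)\le I_\ell+NT\lambda-R+O(T).\tag{13}$$

*4) Combining the local views.* We use the finiteness criterion for the Brascamp–Lieb inequality [15] in its entropy form [16]. Let the $\Pi_\ell$ be surjective real-linear maps, and let $p>0$. Suppose that
$$g(\mathcal U):=p\sum_\ell\dim_{\mathbb R}\Pi_\ell\mathcal U-\dim_{\mathbb R}\mathcal U\ge0$$
for every real subspace $\mathcal U$, with equality for the whole space. Then there is a finite $C_0$ such that
$$h(X)\le p\sum_\ell h(\Pi_\ell X)+C_0\tag{14}$$
for every random vector $X$ with finite entropy and finite second moments.

Take $p=M/(M+N)$. Condition (4) gives $g\ge0$ on complex subspaces, with equality for the whole space. The function $g$ is submodular, and $g(i\,\mathcal U)=g(\mathcal U)$. For a real subspace $\mathcal U$, therefore,
$$2g(\mathcal U)\ge g(\mathcal U+i\,\mathcal U)+g(\mathcal U\cap i\,\mathcal U)\ge0 ,$$
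since both subspaces on the right are complex. Thus (14) holds.

Apply (14) to the law of $z(t)$ given $s,z(1),\dots,z(t-1)$. Almost surely, this law has finite second moments and is a convolution with a nondegenerate Gaussian. In the $\ell$th term on the right, replace the conditioning on earlier signals by conditioning on their images under $\Pi_\ell$. This can only increase the term. Summing over $t$ gives
$$h(Z\mid s)\le p\sum_\ell h(Z_\ell\mid s)+C_0T .$$
Substituting (12) and (13),
$$(K-1-pK)\,\bar I+pKR\le pKNT\lambda+O(T+D).$$
The coefficient $K-1-pK=KN/(M+N)-1$ is nonnegative because $M\le(K-1)N$. Since $\bar I\ge R$, we conclude that
$$(K-1)R\le\frac{KMN}{M+N}\,T\lambda+O(T+D),$$
which is (6).

*5) The cut-set bound.* Now let $H$ be arbitrary. Given the states other than $s_k$ and the earlier entries of $Z$, all inputs except $x_k(t)$ are known. Hence $h\big(Z\mid(s_j)_{j\ne k}\big)\le MT\lambda+O(T)$. By (11) and the independence of the states,
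$$R\le I_k\le I\big(s_k;Z\mid(s_j)_{j\ne k}\big)\le MT\lambda+O(T).$$

For the receive side, return to the original model without conditioning on $w'$. There,
$$R\le I\big(s-s_\ell;\,(y_\ell(t))_{t\le T}\mid s_\ell,\omega\big)\le\sum_t\big[h(y_\ell(t))-h(w_\ell(t))\big]\le NT\lambda+O(T).$$
These two bounds give (5). ∎
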